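\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\VR}{\mathrm{VR}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\diam}{\operatorname{diam}}

\title{Rigidity of the Pointwise Death Time Estimate\\ in Persistent Homology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The divide-and-conquer method of Li and Cisewski-Kehe estimates the Vietoris-Rips death time of a $k$-dimensional feature from its $k+2$ best-separated points. The estimate is consistent for a round sphere. In this work, we ask for which other shapes it is consistent. For every smooth closed hypersurface, we show that even the shortest edge of the selected simplex is asymptotically at least the death time. We then study equality for strictly convex $C^2$ features. For $k=1$, equality holds exactly when a Reuleaux triangle can turn inside the curve with its corners on the curve, and the estimate is consistent for an infinite-dimensional family of loops. Our main result is that, for every $k\ge5$, the round sphere is the only case of equality, so every other feature in this class has a positive asymptotic bias. The proof also characterizes Jung's ball among translation covers. The dimensions $k=2,3,4$ remain open.
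\end{abstract}

\section{Introduction}

Persistent homology describes each hole in a dataset by a birth time and a death time. For the Vietoris-Rips (VR) filtration, the death time is costly to obtain because it depends on simplexes that reach across the whole feature.

The divide-and-conquer (DaC) method of \citet{li2024} offers a shortcut. Once the representative points of a $k$-dimensional feature are merged, it selects the $k+2$ points whose smallest mutual distance is largest and reports their diameter. This \textit{pointwise estimate} needs constant memory and no matrix reduction. \citet{li2024} note that it is consistent for a sphere and may be too large otherwise, and they list its theoretical justification as unfinished. Their other guarantees are stated for convex features. It is therefore natural to ask \textit{for which convex features the pointwise estimate is consistent}.

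Several related results are known. The death time of a manifold's fundamental class is twice its filling radius \citep{lim2024}, which \citet{katz1983} computed for spheres. Upper bounds are available in terms of the spread \citep{katz1983,lim2024} and of various widths \citep{balitskiy2024}. For ellipses of small eccentricity, \citet{adamaszek2019} show that the loop dies at the side length of the smallest inscribed equilateral triangle. More recently, \citet{memoli2026} show that homological critical scales in degree $k$ are diameters of stationary configurations of at most $k+2$ points. The configuration responsible for a death need not be a best packing, and to our knowledge the shapes for which the two have the same size have not been studied.

We show that this question is kinematic: consistency forces a regular simplex of fixed size to take every orientation with its vertices on the feature. Problems about rotating figures have a long history in convex geometry \citep{croft1991}, and non-circular plane curves with a rotating inscribed triangle are classical, the housing of the Wankel engine being one. We determine exactly which strictly convex $C^2$ curves give equality between death time and packing distance. We then prove that for $k\ge5$ there are no such examples other than spheres. No closeness to a sphere is assumed. In fact, linearizing at the sphere cannot give the result, since the sphere is infinitesimally flexible in every dimension (Section~\ref{sec:framework}).

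Section~\ref{sec:background} defines the death time and the estimate. Section~\ref{sec:method} gives an example, outlines the argument, and states the results. Section~\ref{sec:discussion} describes what remains open. All proofs are in the Appendix.

\section{Background}\label{sec:background}

\subsection{Death Time of a Feature}

For $X\subset\R^D$, the complex $\VR_t(X)$ consists of the finite subsets of $X$ with diameter at most $t$. Homology has coefficients in $\mathbb Z/2$. Throughout, $k\ge1$, $D=k+1$, $N=k+2$, and $[N]=\{1,\dots,N\}$. A \textit{feature} is a compact connected $C^2$ hypersurface $\M\subset\R^D$ without boundary, and $K$ is the compact region that it bounds. The feature is \textit{strictly convex} if $K$ is convex and $\M$ contains no segment. This includes all features of positive curvature.

Subdivide a singular fundamental cycle of $\M$ until its simplexes have diameter at most $t$, and record their vertices. This gives classes $[\M]_t\in H_k(\VR_t(\M))$, $t>0$, that are compatible with the filtration. The \textit{death time} is
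\begin{equation}
d_\M=\inf\{t>0:[\M]_t=0\}.
\end{equation}
By stability \citep{chazal2014}, this is the limit of the death times obtained from the full filtration of increasingly dense samples.

\subsection{The Pointwise Estimate}

The \textit{packing distance} of a compact set $X$ is
\begin{equation}
\delta(X)=\max_{y_1,\dots,y_N\in X}\ \min_{i\ne j}|y_i-y_j|,
\end{equation}
and a maximizer is an \textit{optimal packing}. For a finite set $Y$ of representative points, the pointwise estimate $d^C(Y)$ is the diameter of an optimal packing of $Y$ \citep[Section~3.2.3]{li2024}. Ties may be broken arbitrarily.

\begin{assumption}[Sampling]\label{ass:sampling}
The finite sets $Y_n\subset\M$ converge to $\M$ in Hausdorff distance.
\end{assumption}

This holds almost surely for independent samples from a density that is bounded below. The estimate is \textit{consistent} if $d^C(Y_n)\to d_\M$. We call the feature \textit{exact} if $\delta(\M)=d_\M$.

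\section{Methodology}\label{sec:method}

\subsection{Illustrative Example}

Consider the ellipse with semi-axes $1$ and $a\in(1,\sqrt2]$. By \citet{adamaszek2019}, its death time is $4\sqrt3a/(a^2+3)$, and it has an inscribed equilateral triangle of side $4\sqrt3a^2/(3a^2+1)$. The second number exceeds the first by a positive multiple of $(a-1)^3$, so the estimate is biased upward.

Now consider $\gamma(\theta)=e^{\mathrm i\theta}+\varepsilon e^{3\mathrm i\theta}$ for small $\varepsilon>0$. This oval has semi-axes $1\pm\varepsilon$ and is very close to an ellipse. However, the points $\gamma(\theta)$ and $\gamma(\theta\pm2\pi/3)$ form an equilateral triangle of side $\sqrt3$ for every $\theta$. By Theorem~\ref{thm:plane} below, the estimate is consistent for this curve.

\subsection{General Framework}\label{sec:framework}

The argument has three steps. First, a convex set with no translate inside $K$ can be used to fill the fundamental cycle. Thus $K$ contains a translate of every set of diameter $d_\M$; it is a \textit{translation cover} for these sets, in the terminology of \citet{bezdek1989}.

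Second, if $\M$ is exact, each regular simplex with edge $d_\M$ in $K$ is an optimal packing. It therefore carries Lagrange multipliers $w_{ij}\ge0$ on its edges, called a \textit{stress}. For strictly convex features, this yields exactly one inscribed simplex in each orientation.

Third, we move some vertices while the others stay fixed. The normals at the fixed vertices cannot change, which restricts how the stress evolves. With at least seven vertices, we show that every motion is a rotation about one common point.

The last step has to be nonlinear. For a centered regular simplex with vertices $b_i$, every trace-free quadratic form $q$ satisfies $\sum_iq(gb_i)=0$ for all rotations $g$. Hence perturbing the radius of a sphere by $\varepsilon q$ leaves the size of every inscribed regular simplex unchanged to first order.

\subsection{Theoretical Results}

Assumption~\ref{ass:sampling} is in force throughout. The first result does not need convexity.

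\begin{theorem}\label{thm:upper}
For every $k\ge1$ and every feature $\M$,
\begin{equation}
d_\M\le\delta(\M)=\lim_{n\to\infty}\delta(Y_n)\le\liminf_{n\to\infty}d^C(Y_n).
\end{equation}
In particular, consistency implies exactness. The converse holds if every optimal packing of $\M$ is a regular simplex.
\end{theorem}

A \textit{Reuleaux triangle} of width $s$ is the intersection of the three discs of radius $s$ centered at the corners of an equilateral triangle of side $s$.

\begin{theorem}\label{thm:plane}
A strictly convex feature $\M\subset\R^2$ is exact if and only if, for some $s>0$, every Reuleaux triangle of width $s$ has a translate in $K$ with its corners on $\M$. In that case $d_\M=s$. The pointwise estimate is consistent for every curve $\theta\mapsto e^{\mathrm i\theta}+v(\theta)$ such that $v$ is $2\pi/3$-periodic and sufficiently small in $C^2$.
\end{theorem}

Our main result shows that this flexibility disappears in higher dimensions.

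\begin{theorem}\label{thm:main}
Let $k\ge5$ and let $\M\subset\R^{k+1}$ be a strictly convex feature. The following are equivalent: the pointwise estimate is consistent; $\M$ is exact; $\M$ is a round sphere. If $\M$ is not a round sphere, then
\begin{equation}
\liminf_{n\to\infty}d^C(Y_n)-d_\M\ \ge\ \delta(\M)-d_\M\ >\ 0.
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} follows from a statement in convex geometry. By Jung's theorem, a ball of radius $\sqrt{D/(2D+2)}$ contains a translate of every set of diameter one.

\begin{theorem}\label{thm:jung}
Let $D\ge6$, and let $K\subset\R^D$ be a strictly convex body with $C^2$ boundary that contains a translate of every set of diameter one. Then either $K$ is a ball of radius $\sqrt{D/(2D+2)}$, or its boundary contains $D+1$ points with all mutual distances greater than one.
\end{theorem}

\section{Discussion and Concluding Remarks}\label{sec:discussion}

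For hypersurfaces of any shape, the pointwise estimate is asymptotically an upper bound on the death time. The same is true of the shortest edge of the selected simplex, which costs nothing extra and is never larger. Among strictly convex features with $k\ge5$, either quantity is consistent only for the sphere. For loops, consistency does not imply roundness.

We do not settle $k=2,3,4$. The reduction to a rotating simplex (Proposition~\ref{prop:rotor}) holds for all $k$, but Lemmas~\ref{lem:four} and \ref{lem:generic} use disjoint sets of three and four vertices. The case $k=2$, which corresponds to voids in $\R^3$, is of particular interest. It would also be useful to remove convexity from Theorem~\ref{thm:main}, and to bound the bias from below by the distance to a sphere.

\appendix

\section{Notation}

Table~\ref{tab:notation} collects the notation used in the proofs.

\begin{table}[h]
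\centering
\begin{tabular}{|l|c|}
\hline
\textbf{Description} & \textbf{Notation}\\ \hline
Ambient dimension, number of vertices & $D=k+1$, $N=k+2$\\ \hline
Feature, enclosed region, outer unit normal & $\M$, $K$, $\nu$\\ \hline
Death time, packing distance & $d_\M$, $\delta(\M)$\\ \hline
Vertices and center of the simplex with orientation $g$ & $y_i(g)$, $v(g)$\\ \hline
Stress, weighted normal & $w_{ij}$, $n_i=\sum_jw_{ij}(y_i-y_j)$\\ \hline
Infinitesimal motion, its row sums & $a_{ij}$, $h_i=\sum_ja_{ij}$\\ \hline
\end{tabular}
\caption{Notation for the proofs.}\label{tab:notation}
\end{table}

\section{Upper Bound on the Death Time}

\begin{lemma}[Translation cover]\label{lem:cover}
The region $K$ contains a translate of every set of diameter at most $d_\M$.
\end{lemma}

\begin{proof}
By taking closed convex hulls, scaling, and using compactness, it suffices to treat a compact convex set $S\ni0$ with $\diam S<d_\M$. Suppose no translate of $S$ lies in $K$. For each $x\in K$, the connected set $x+S$ meets both $K$ and its complement, so we may choose $f(x)\in(x+S)\cap\M$. For $x\in\M$, choose $f(x)=x$. Since $|f(x)-f(x')|\le|x-x'|+\diam S$, the map
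\[
f:\VR_\eta(K)\to\VR_{\eta+\diam S}(\M)
\]
is simplicial for every $\eta>0$. The fundamental cycle bounds in $K$, so a fine subdivision of it bounds in $\VR_\eta(K)$. Applying $f$ gives $d_\M\le\eta+\diam S$, which is false for small $\eta$.
\end{proof}

\begin{lemma}\label{lem:push}
We have $\delta(K)=\delta(\M)$.
\end{lemma}

\begin{proof}
Let $y_1,\dots,y_N\in K$. For fixed $i$, the $D$ vectors $y_i-y_j$, $j\ne i$, lie in a closed half-space $\{\langle e,\cdot\rangle\ge0\}$ with $e\neq0$. Moving $y_i$ in direction $e$ until it reaches $\M$ decreases none of the distances. Do this for each $i$ in turn.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Applying Lemma~\ref{lem:cover} to a regular simplex gives $d_\M\le\delta(K)=\delta(\M)$. If $\varepsilon_n$ is the Hausdorff distance from $Y_n$ to $\M$, then $\delta(\M)-2\varepsilon_n\le\delta(Y_n)\le\delta(\M)$. Also $d^C(Y_n)\ge\delta(Y_n)$. Finally, every subsequential limit of optimal packings of $Y_n$ is an optimal packing of $\M$. If all of the latter are regular, then $d^C(Y_n)\to\delta(\M)$.
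\end{proof}

\section{The Rotating Simplex}

By Lemma~\ref{lem:cover}, a strictly convex exact feature satisfies the following after scaling. We assume it throughout this section and Section~\ref{app:rigid}.

\begin{assumption}[Equality case]\label{ass:equal}
The feature $\M$ is strictly convex, $\delta(\M)=\sqrt2$, and $K$ contains a translate of every set of diameter at most $\sqrt2$.
\end{assumption}

Let $y_1,\dots,y_N$ be a regular simplex with edge $\sqrt2$. It is congruent to the standard basis of $\R^N$. Every vector of $\R^D$ is therefore uniquely of the form $\sum_j\xi_jy_j$ with $\sum_j\xi_j=0$, and the inner product is the standard one in the \textit{coordinates} $\xi_j$.

The next lemma is the usual optimality condition from rigidity theory; compare \citet{connelly1982} and, for the diameter, \citet{memoli2026}.

\begin{lemma}[Stress]\label{lem:stress}
Suppose $y_1,\dots,y_N\in K$ have smallest mutual distance $\sqrt2$. There are $w_{ij}=w_{ji}\ge0$, not all zero and vanishing unless $|y_i-y_j|=\sqrt2$, such that
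\begin{equation}
n_i=\sum_jw_{ij}(y_i-y_j)
\end{equation}
is zero if $y_i\notin\M$, and equals $\lambda_i\nu(y_i)$ with $\lambda_i\ge0$ if $y_i\in\M$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:push}, no velocities satisfy both $\langle\dot y_i-\dot y_j,y_i-y_j\rangle>0$ for all pairs at distance $\sqrt2$ and $\langle\dot y_i,\nu(y_i)\rangle<0$ for all $y_i\in\M$. Gordan's alternative gives non-negative multipliers $w_{ij},\lambda_i$, not all zero. If all $w_{ij}$ vanished, so would all $\lambda_i$.
\end{proof}

The \textit{graph} of $w$ has vertex set $[N]$ and edges $\{ij:w_{ij}>0\}$. Fix a regular simplex $b_1,\dots,b_N$ with edge $\sqrt2$ and center $0$.

\begin{proposition}\label{prop:rotor}
For each $g\in\SO(D)$, there is a unique $v=v(g)$ such that all $y_i=v+gb_i$ lie in $K$. These points lie on $\M$, their stress has a connected graph, and $K$ contains every point within $\sqrt2$ of all of them. The function $v$ is $C^2$. When normalized by $\sum_i\lambda_i=1$, the stress is a $C^1$ function of $g$.
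\end{proposition}

\begin{proof}
Take any such translate and a stress $w$. Let $J$ be a component of its graph with $|J|\ge2$, and let $L$ be the affine hull of $\{y_i:i\in J\}$. For $i\in J$, the vector $n_i$ is nonzero and parallel to $L$; in particular, $y_i\in\M$. The coordinates of these vectors form the Laplacian of a connected graph. Hence, up to scale, their only linear relation is $\sum_{i\in J}n_i=0$.

If $t\ne0$ and $y_i+t\in K$ for all $i\in J$, strict convexity gives $\langle n_i,t\rangle<0$ for all $i\in J$. This contradicts the relation, so this face cannot be translated within $K$. Apply Assumption~\ref{ass:equal} to the face together with one more point $z$. It follows that
\begin{equation}\label{eq:lens}
|z-y_i|\le\sqrt2\ \text{ for all }i\in J\quad\Longrightarrow\quad z\in K.
\end{equation}

Suppose $J\ne[N]$, and let $c$ be the center of the face. The points at distance $\sqrt2$ from all its vertices form a sphere centered at $c$, with squared radius $1+1/|J|$, in an $(N-|J|)$-dimensional flat orthogonal to $L$. Inscribe in it a regular simplex $Z$ with $N-|J|+1$ vertices. Its edges are longer than $\sqrt2$, and $Z\subset K$ by \eqref{eq:lens}.

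For $j\in J$, let $w'$ be a stress of the $N$ points $Z\cup\{y_i:i\in J\setminus\{j\}\}$. The normal at $y_i$ is parallel to $L$, so $\sum_{z\in Z}w'_{iz}(z-c)=0$. Thus $w'_{iz}$ does not depend on $z$. These weights cannot all vanish: otherwise, summing the stress equations would give a nontrivial relation among the $n_i$ with $i\in J\setminus\{j\}$. Therefore each $z\in Z$ lies on $\M$, and
\[
\nu(z)\in\operatorname{span}\{z-y_i:i\in J\setminus\{j\}\}.
\]
This holds for every $j\in J$, while the vectors $z-y_i$, $i\in J$, are linearly independent. So $\nu(z)=0$, a contradiction. Hence $J=[N]$, which proves everything except regularity.

Uniqueness and compactness make $v$ continuous. Any $D$ of the normals are independent, so $v$ is $C^2$ by the implicit function theorem. The $\lambda_i$ are the coefficients of the unique normalized relation among the $\nu(y_i)$, so they are $C^1$. So are the $w_{ij}$, which are the coefficients of $\lambda_i\nu(y_i)$ in the basis $\{y_i-y_j:j\neq i\}$.
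\end{proof}

\section{Features in the Plane}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Necessity follows from Proposition~\ref{prop:rotor}. For sufficiency, let the corners of a fitted Reuleaux triangle be
\[
v(\theta)+\tfrac{s}{\sqrt3}\,e^{\mathrm i(\theta+2\pi j/3)},\qquad j=0,1,2.
\]
At each corner, the outer normal of $\M$ lies in the normal cone of the Reuleaux triangle. It is therefore within $\pi/6$ of the radial direction, and the normal line meets the opposite side of the equilateral triangle. The three normals span the plane and have $0$ in their convex hull. As in Proposition~\ref{prop:rotor}, $v(\theta)$ is unique and $C^2$, and uniqueness makes it $2\pi/3$-periodic.

Let $\gamma(\theta)$ be the corner with $j=0$, and put $o=v+\mathrm iv'$. Then $\gamma'=\mathrm i(\gamma-o)$, so $o$ lies on all three normal lines. Any two of its barycentric coordinates thus have non-negative product, and so $o$ lies in the equilateral triangle. It follows that $\gamma$ moves weakly counterclockwise along $\M$. It goes around once, because its normal stays within $\pi/6$ of $e^{\mathrm i\theta}$.

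Write $\varphi\in[0,\pi]$ for the circular distance between $\theta$ and $\theta'$. We claim that
\begin{equation}\label{eq:chords}
|\gamma(\theta)-\gamma(\theta')|\ge s\ \text{ if }\varphi\ge\tfrac{2\pi}3,
\qquad
|\gamma(\theta)-\gamma(\theta')|\le s\ \text{ if }\varphi\le\tfrac{2\pi}3.
\end{equation}
In the first case, $\gamma(\theta')$ is on the arc opposite $\gamma(\theta)$, and hence in the sector spanned by the triangle at that corner. Points of this sector at distance in $(0,s)$ from the corner lie strictly between two points of the Reuleaux triangle. They are interior to $K$, which proves the first inequality.

For the second, let $t\in[\theta',\theta'+2\pi/3]$. The point $\gamma(\theta')$ lies on the arc from $\gamma(t-2\pi/3)$ to $\gamma(t)$, whereas the normal line at $\gamma(t)$ leaves $K$ through the arc opposite $\gamma(t)$. Hence $\langle\gamma(t)-\gamma(\theta'),\gamma'(t)\rangle\ge0$. The distance is nondecreasing in $t$ and ends at $s$, as required.

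Among any three parameters, two are within $2\pi/3$, so $\delta(\M)\le s$. Next, choose a parameter for each point of $\M$, and let $r<s$. By \eqref{eq:chords}, each oriented edge of $\VR_r(\M)$ has a parameter increment in $(-2\pi/3,2\pi/3)$. The increments around a triangle sum to zero, so the winding number modulo $2$ is defined on $H_1(\VR_r(\M))$. On a fine inscribed polygon, no arc between consecutive vertices contains two corners of one triangle, so the winding number is one. Thus $d_\M\ge s$, and Theorem~\ref{thm:upper} gives $d_\M=\delta(\M)=s$.

Finally, let $v$ be $2\pi/3$-periodic and small in $C^2$. The curve $e^{\mathrm i\theta}+v(\theta)$ is strictly convex. A Reuleaux triangle inscribed in a circle meets the circle only at its corners, and transversally, so the translated triangles remain inside the perturbed curve. The curve is therefore exact. Now $o$ is interior to the triangle, so the distance above increases strictly. Optimal packings must then have equally spaced parameters, and consistency follows from Theorem~\ref{thm:upper}.
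\end{proof}

\section{Rigidity in Higher Dimensions}\label{app:rigid}

Throughout this section, $N\ge7$, and $y_i,v,w$ are the functions of $g$ from Proposition~\ref{prop:rotor}.

\subsection{Infinitesimal motions}

A dot denotes the derivative along a tangent vector of $\SO(D)$. Put
\[
a_{ij}=\langle\dot y_i,y_j-y_i\rangle,\qquad h_i=\sum_ja_{ij}.
\]
Edge lengths are constant, so $a$ is antisymmetric. In coordinates,
\begin{equation}\label{eq:velocity}
\dot y_i=\sum_j\Big(a_{ij}-\frac{h_i}N\Big)y_j,\qquad \dot v=-\frac1N\sum_jh_jy_j.
\end{equation}
Since $\langle n_i,\dot y_i\rangle=0$,
\begin{equation}\label{eq:motion}
\sum_jw_{ij}a_{ij}=0\qquad\text{for all }i.
\end{equation}
Call an antisymmetric solution of \eqref{eq:motion} a \textit{motion}. The graph of $w$ is connected, so the motions form a space of dimension $\binom N2-(N-1)=\dim\SO(D)$. A tangent vector is determined by $a$, so \textit{every motion comes from a tangent vector}.

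A motion is \textit{supported on} $B\subset[N]$ if its rows outside $B$ vanish; equivalently, $\dot y_l=0$ for $l\notin B$. When the three weights involved are positive, the \textit{triangle motion} supported on $\{i,j,p\}$ is
\[
a_{ij}=1/w_{ij},\qquad a_{jp}=1/w_{jp},\qquad a_{pi}=1/w_{pi}.
\]
By linear duality, an antisymmetric array $f$ satisfies $\sum_{i<j}f_{ij}a_{ij}=0$ for all motions supported on $B$ if and only if there are numbers $\phi_i$ with
\begin{equation}\label{eq:dual}
f_{ij}=w_{ij}(\phi_i-\phi_j)\qquad\text{for all }i,j\in B.
\end{equation}

\begin{lemma}[Fixed vertex]\label{lem:fixed}
If row $l$ of a motion vanishes, there is a number $\rho_l$ such that
\begin{equation}\label{eq:rule}
\dot w_{lj}=\rho_lw_{lj}+\sum_iw_{li}\Big(\frac{h_i}N-a_{ij}\Big)\qquad\text{for all }j\ne l.
\end{equation}
\end{lemma}

\begin{proof}
We have $\dot y_l=0$ and $n_l=\lambda_l\nu(y_l)$ with $\lambda_l>0$, so $\dot n_l=\rho_ln_l$ for some $\rho_l$. Also $\dot n_l=\sum_j\dot w_{lj}(y_l-y_j)-\sum_iw_{li}\dot y_i$. Compare coordinates using \eqref{eq:velocity}.
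\end{proof}

Call $g$ \textit{pivoting} if some $o\in\operatorname{conv}\{y_1,\dots,y_N\}$ satisfies $\dot v=\Omega(v-o)$ for every tangent vector $\dot g=\Omega g$. Equivalently, the barycentric coordinates $c_i$ of $o$ satisfy $\sum_ic_i\dot y_i=0$ for every motion.

\begin{lemma}\label{lem:pivot}
If the pivoting orientations are dense in $\SO(D)$, then $\M$ is a round sphere.
\end{lemma}

\begin{proof}
By compactness of the simplex, every orientation is pivoting. The point $o(g)$ is unique and is determined linearly by $v$ and its derivative, so it is $C^1$. With $\omega=dg\,g^{-1}$, we have $dv=\omega(v-o)$ and $d\omega=\omega\wedge\omega$. Exterior differentiation gives $\omega\wedge do=0$. That is,
\[
\Omega\,do(\Omega'g)=\Omega'\,do(\Omega g)
\]
for all antisymmetric $\Omega,\Omega'$.

Let $E_{pq}=e_pe_q^T-e_qe_p^T$. Taking $\Omega'=E_{pq}$ and $\Omega=E_{rs}$ with four distinct indices shows that coordinates $r,s$ of $do(E_{pq}g)$ vanish. Thus $do(E_{pq}g)\in\operatorname{span}(e_p,e_q)$. Now take $\Omega=E_{pr}$ and compare the coefficients of $e_r$. This shows that coordinate $p$ vanishes, and by symmetry so does coordinate $q$.

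Hence $o$ is constant. Then $d\big(g^{-1}(v-o)\big)=0$, so $y_i(g)=o+g(y_i(I)-o)$. A vertex different from $o$ sweeps out a whole sphere in $\M$, and $\M$ equals this sphere.
\end{proof}

\subsection{Degenerate stresses}

Below, $U\subset\SO(D)$ is nonempty and open.

\begin{lemma}[Zero weights]\label{lem:zero}
If the graph of $w$ is constant on $U$ and is not complete, then every $g\in U$ is pivoting.
\end{lemma}

\begin{proof}
Let $w_{ij}=0$ on $U$, with $i\neq j$. By \eqref{eq:rule}, $\sum_pw_{ip}(h_p-Na_{pj})=0$ for all motions supported on $[N]\setminus\{i\}$. Apply \eqref{eq:dual}, normalized by $\phi_j=0$. For $p,q\notin\{i,j\}$, this gives
\begin{equation}\label{eq:zero}
w_{pq}(\phi_p-\phi_q)=w_{ip}-w_{iq},\qquad w_{jp}\phi_p=-(N-1)w_{ip}.
\end{equation}
The second equation, and its counterpart with $i$ and $j$ exchanged, show that $i$ and $j$ have the same neighbors.

Suppose $p\ne q$ are two such neighbors, and put $\tau_p=w_{ip}/w_{jp}$ and $\tau_q=w_{iq}/w_{jq}$. Equation~\eqref{eq:zero} and its counterpart give
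\[
(N-1)w_{pq}(\tau_p-\tau_q)=w_{iq}-w_{ip},\qquad
(N-1)w_{pq}(\tau_p^{-1}-\tau_q^{-1})=w_{jq}-w_{jp}.
\]
If $\tau_p>\tau_q$, then $w_{iq}\ge w_{ip}$ and $w_{jq}\le w_{jp}$, so $\tau_q\ge\tau_p$, a contradiction. By symmetry $\tau_p=\tau_q$, and hence $w_{ip}=w_{iq}$ throughout $U$.

There is a motion supported on $\{j,p,q\}$ with $a_{pq}\ne0$. Use the triangle motion if $w_{pq}>0$, and otherwise let $a_{pq}=-a_{qp}=1$ be the only nonzero entries. Along it, \eqref{eq:rule} gives $\dot w_{ip}-\dot w_{iq}=2w_{ip}a_{pq}\ne0$, a contradiction.

Thus every vertex with a non-neighbor has degree one. A connected, non-complete graph with this property is a star. Equation~\eqref{eq:motion} at the leaves shows that every motion fixes the central vertex of the star, and we take this vertex as $o$.
\end{proof}

For four distinct indices, the \textit{tetrad} $(ij\,|\,pq)$ is $w_{ip}w_{jq}-w_{iq}w_{jp}$. The term comes from factor analysis.

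\begin{lemma}[Propagation of tetrads]\label{lem:tetrad}
Suppose $w_{ij}>0$ on $U$ for all $i\ne j$. If one tetrad vanishes on $U$, or if $w_{ij}=w_{il}$ on $U$ for some distinct $i,j,l$, then every $g\in U$ is pivoting.
\end{lemma}

\begin{proof}
In the second case, choose two further indices $p,q$ and differentiate along the triangle motion on $\{j,p,q\}$. Equation~\eqref{eq:rule} for row $i$ gives $w_{ip}/w_{jp}=w_{iq}/w_{jq}$. So in either case some tetrad vanishes on $U$; call it $(lm\,|\,ij)$.

Put $\tau=w_{li}/w_{lj}=w_{mi}/w_{mj}$. Take any fifth index $p$ and the triangle motion on $\{i,j,p\}$. For $s\in\{l,m\}$, Equation~\eqref{eq:rule} shows that the derivative of $\log(w_{si}/w_{sj})$ is
\[
\sum_{r\in\{i,j,p\}}\frac{w_{sr}}{w_{si}}
\left[\Big(\frac{h_r}N-a_{ri}\Big)-\tau\Big(\frac{h_r}N-a_{rj}\Big)\right].
\]
The two derivatives are equal, and the terms $r=i,j$ do not depend on $s$. The bracket for $r=p$ is strictly negative, because $a_{pi}>0>a_{pj}$ and $h_p=a_{pi}+a_{pj}$. Therefore $w_{lp}/w_{li}=w_{mp}/w_{mi}$.

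As $p$ was arbitrary, every tetrad having $lm$ as one of its two pairs vanishes on $U$. The two pairs of a tetrad play the same role. Moreover, for $N\ge5$, any two pairs are joined by a chain of pairs in which consecutive ones are disjoint. Repeating the argument shows that all tetrads vanish on $U$.

Consequently $c_i=(w_{ij}w_{il}/w_{jl})^{1/2}$ does not depend on $j,l$, and $w_{ij}=c_ic_j$. Equation~\eqref{eq:motion} becomes $\sum_ic_ia_{ij}=0$ for all $j$. Summing over $j$ gives $\sum_ic_ih_i=0$. Hence $\sum_ic_i\dot y_i=0$ by \eqref{eq:velocity}, and we take $o=\sum_ic_iy_i/\sum_ic_i$.
\end{proof}

\subsection{Nondegenerate stresses}

Call $w$ \textit{nondegenerate} if all its off-diagonal entries are positive, $w_{ij}\ne w_{il}$ for distinct $i,j,l$, and no tetrad vanishes. This is an open condition on $g$. We show that it never holds.

A \textit{drawing} of $B\subset[N]$ is a family of points $P_i=(x_i,u_i)\in\R^2$, $i\in B$, not all equal, with the weights as slopes:
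\begin{equation}\label{eq:drawing}
u_i-u_j=w_{ij}(x_i-x_j)\qquad(i,j\in B).
\end{equation}
If $w$ is nondegenerate, the points of a drawing are distinct, since $P_i=P_j\ne P_l$ would give $w_{li}=w_{lj}$. Likewise no three are collinear, and the $x_i$ are distinct. Two of the points determine each other point as an intersection of two lines. Hence a drawing is unique up to translation and multiplication by a nonzero scalar.

Note that $\sum_iu_ih_i=\sum_{i<j}(u_i-u_j)a_{ij}$. By \eqref{eq:dual}, a nonconstant $(u_i)_{i\in B}$ therefore satisfies
\begin{equation}\label{eq:ann}
\sum_{i\in B}u_ih_i=0\ \text{ for all motions supported on }B
\quad\Longleftrightarrow\quad u\text{ comes from a drawing of }B.
\end{equation}

\begin{lemma}\label{lem:four}
If $w(g)$ is nondegenerate, every four-element subset of $[N]$ has a drawing.
\end{lemma}

\begin{proof}
Suppose one does not. Since $N\ge7$, we may relabel so that it lies in $B=[N]\setminus\{1,2,3\}$. Then $B$ has no drawing either. By \eqref{eq:ann} and \eqref{eq:velocity}, the velocities $\dot v$ of motions supported on $B$ span a space of dimension $|B|-1=N-4$.

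Near $g$, all weights are positive, so the motions supported on $B$ have constant dimension. The map $(y_1,y_2,y_3)$ thus has constant rank. Its level set through $g$ is locally a submanifold whose tangent vectors are these motions.

Let $c=(y_1+y_2+y_3)/3$, and let $V$ be the space of vectors orthogonal to this triangle, so that $\dim V=N-3\ge4$. On the level set, $v-c$ lies on a fixed sphere in $V$, of dimension $N-4$. By the rank computed above, it covers an open subset of that sphere.

For distinct $l,m\in\{1,2,3\}$, define an affine function on $V$ by
\[
f_{lm}(\xi)=\langle\nu(y_l),c+\xi-y_m\rangle.
\]
These functions do not change along the level set. In coordinates, $\langle n_l,v-y_m\rangle=w_{lm}$, so $w_{lm}=\lambda_lf_{lm}(v-c)$. Symmetry of $w$ gives
\begin{equation}\label{eq:ceva}
f_{12}f_{23}f_{31}=f_{21}f_{32}f_{13}
\end{equation}
on an open subset of the sphere. Since $\dim V\ge4$, some line in $V$ is orthogonal to the three normals, and both sides are invariant under translation along it. Thus \eqref{eq:ceva} holds on an open subset of $V$ and is an identity of polynomials.

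The linear part of $f_{lm}$ is given by the projection of $\nu(y_l)$ to $V$. A vector projects to zero exactly when its coordinates in $B$ vanish, and those of $n_l$ are $(-w_{lj})_{j\in B}$. Since no tetrad vanishes, the three projections are nonzero and pairwise non-proportional. Unique factorization in \eqref{eq:ceva} now forces $f_{12}$ to be a multiple of $f_{13}$. Their linear parts agree, so $f_{12}=f_{13}$. Hence $w_{12}=w_{13}$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:generic}
There is no $g$ for which $w(g)$ is nondegenerate.
\end{lemma}

\begin{proof}
Suppose $w$ is nondegenerate on an open set $U$. Set $P_1=(0,0)$ and $P_2=(1,w_{12})$. For $p>2$, let $P_p$ be the intersection of the lines through $P_1,P_2$ with slopes $w_{1p},w_{2p}$. Lemma~\ref{lem:four}, applied to each set $\{1,2,p,q\}$, shows that this is a drawing of $[N]$. It is $C^1$ on $U$. Translate it so that $\sum_iu_i=0$.

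By \eqref{eq:ann}, the vector $\zeta=\sum_iu_iy_i$ spans the orthogonal complement of the image of $dv$. Exterior differentiation of $\langle\zeta,dv\rangle=0$ gives
\[
\langle d\zeta(X),dv(X')\rangle=\langle d\zeta(X'),dv(X)\rangle
\]
for all tangent vectors $X,X'$. In particular,
\begin{equation}\label{eq:zeta}
\dot v=0\quad\Longrightarrow\quad\dot\zeta=\kappa\zeta\ \text{ for some }\kappa\in\R.
\end{equation}

Fix $g\in U$ and a four-element set $A$. Let $(m_i)$ be a nontrivial affine dependence of the points $P_i$, $i\in A$, extended by zero:
\[
\sum_im_i=\sum_im_ix_i=\sum_im_iu_i=0.
\]
No three points are collinear, so $m_i\ne0$ for $i\in A$. Define
\[
a_{ij}=m_im_j(x_i-x_j),\qquad \Gamma=\sum_im_ix_iu_i,\qquad \sigma_l=\sum_im_iw_{li}\quad(l\notin A).
\]
Since $w_{ij}a_{ij}=m_im_j(u_i-u_j)$, this is a motion supported on $A$. It has $h=0$, so $\dot v=0$. Equations~\eqref{eq:zeta} and \eqref{eq:velocity} give
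\begin{equation}\label{eq:udot}
\dot u_j=\kappa u_j-\sum_iu_ia_{ij}=\kappa u_j-m_j\Gamma.
\end{equation}
For $l\notin A$, we have $\sum_im_iw_{li}(x_i-x_l)=\sum_im_i(u_i-u_l)=0$. Hence \eqref{eq:rule} reads
\begin{equation}\label{eq:wdot}
\dot w_{lj}=\rho_lw_{lj}-m_j\sigma_l(x_l-x_j).
\end{equation}
Taking $j\notin A$ and using symmetry of $w$ shows that all $\rho_l$, $l\notin A$, have a common value $\rho$.

Now differentiate \eqref{eq:drawing} and substitute \eqref{eq:udot} and \eqref{eq:wdot}. With $\xi_j=\dot x_j+(\rho-\kappa)x_j$, we obtain
\[
m_j\big[\Gamma+\sigma_l(x_l-x_j)^2\big]=w_{lj}(\xi_l-\xi_j)\qquad(l\notin A,\ j\ne l).
\]
Taking $j\notin A$ shows that $\xi_l$ is the same for all $l\notin A$. So, for $j\in A$, the number $\varepsilon_j=(\xi_l-\xi_j)/m_j$ does not depend on $l$. Multiplying by $(x_l-x_j)/m_j$ gives
\begin{equation}\label{eq:cubic}
\Gamma(x_l-x_j)+\sigma_l(x_l-x_j)^3=\varepsilon_j(u_l-u_j)\qquad(l\notin A,\ j\in A).
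\end{equation}

Choose three indices $l\notin A$ and numbers $\beta_l$, not all zero, with $\sum_l\beta_l=\sum_l\beta_lu_l=0$. The three points are not collinear, so $\sum_l\beta_lx_l\ne0$. By \eqref{eq:cubic}, the polynomial
\[
Q(x)=\Gamma\sum_l\beta_lx_l+\sum_l\beta_l\sigma_l(x_l-x)^3
\]
vanishes at the four distinct values $x_j$, $j\in A$. Hence $Q=0$. The three polynomials $(x_l-x)^2$ are linearly independent, so $Q'=0$ forces each $\beta_l\sigma_l=0$. Therefore $\Gamma=0$.

The vector $m$ spans the annihilator of the functions $1,x,u$ on $A$, so $xu$ lies in their span. Thus there are constants $x_*,u_*,C$ with
\[
(x_i-x_*)(u_i-u_*)=C\qquad(i\in A).
\]
All slopes are finite and positive, so a horizontal or vertical line contains at most one of the points. Hence $C\ne0$, and
\[
w_{ij}=\frac{-C}{(x_i-x_*)(x_j-x_*)}\qquad(i\ne j\text{ in }A).
\]
The tetrads on $A$ vanish, contradicting nondegeneracy.
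\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:jung}]
Suppose the second alternative fails. Since $K$ contains a regular unit simplex, Lemma~\ref{lem:push} gives $\delta(\M)=1$. After scaling by $\sqrt2$, Assumption~\ref{ass:equal} holds with $N=D+1\ge7$.

Any nonempty open subset of $\SO(D)$ contains a nonempty open set $U$ on which each weight, each difference $w_{ij}-w_{il}$, and each tetrad is either identically zero or nowhere zero. Indeed, there are finitely many such continuous functions, and we may shrink the set once for each. By Lemma~\ref{lem:generic}, at least one of them is identically zero on $U$. Lemma~\ref{lem:zero} or Lemma~\ref{lem:tetrad} then shows that $U$ consists of pivoting orientations.

The pivoting orientations are therefore dense, and $\M$ is a sphere by Lemma~\ref{lem:pivot}. At the original scale it circumscribes a regular unit simplex, so its radius is $\sqrt{D/(2D+2)}$.
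\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consistency implies exactness by Theorem~\ref{thm:upper}. If $\M$ is exact, scale it so that $d_\M=\delta(\M)=1$. Lemma~\ref{lem:cover} and Theorem~\ref{thm:jung} then show that it is a sphere.

Conversely, $N$ points on the unit sphere satisfy
\[
\sum_{i<j}|y_i-y_j|^2=N^2-\Big|\sum_iy_i\Big|^2.
\]
Hence $\delta(\M)=\sqrt{2N/(N-1)}$, and all optimal packings are regular. In the geodesic metric, the fundamental class dies at $\arccos(-1/(k+1))$ \citep{katz1983,lim2024}. The corresponding chord has length $\sqrt{2N/(N-1)}$, so the sphere is exact, and the estimate is consistent by Theorem~\ref{thm:upper}. For any other $\M$ in the class, exactness fails, and the same theorem gives the stated positive bias.
\end{proof}

\end{document}
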